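# Geometric convergence with one-bit messages for relaxed nonconcave utility maximization in connectionless networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ashour, Lagoa, Aybat, and Che (2019) relaxed nonconcave utility maximization under hop-by-hop forwarding to a convex problem, which their distributed algorithm solves with error $O(1/K)$ after $K$ rounds. We solve the same relaxation, and its analogue for arbitrary continuous concave utilities, with suboptimality and infeasibility at most $6n\,2^{-c_0K/n^2}$. Here $n$ counts sources, links and flow variables, and $c_0$ is an absolute constant. Convergence remains geometric, with $n^6$ in place of $n^2$, when each link carries one bit per direction per round. No smoothness, strong concavity, error bound or coordinator is needed. We assume feasibility, synchronous rounds, exact local computation, and known bounds on $n$, the capacities, the rates and the utilities. If the routing tables are public, $O(\nu\log(\nu/\varepsilon))$ broadcast bits in total give error $\varepsilon$, where $\nu$ counts sources and links. This is optimal among deterministic protocols, up to an absolute constant, for $\varepsilon\le\nu^{-4}$.

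**Keywords:** Traffic engineering; Network utility maximization; Connectionless networks; Finite data rate; Communication complexity

## 1. Introduction

The quality of a video stream improves in jumps as its rate increases, so sharing bandwidth among streams is a nonconcave network utility maximization (NUM) problem. Wang et al. (2019) studied it for routers that forward packets by destination alone. They introduced a moment relaxation and a fully distributed traffic allocation algorithm (FDTAA). Their Theorem 1 shows that FDTAA converges to a maximizer of the relaxation when a primal–dual solution exists. The averaged iterates have error $O(1/K)$. Two obstacles stand in the way of a faster guarantee.

First, the usual proofs of geometric convergence need strong concavity or an error bound. A relaxed utility can have affine pieces, corners and very flat maxima. Even when an error bound holds, its constant depends on the utilities and capacities.

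Second, control messages have finite length. A method that takes $\log(1/\varepsilon)$ iterations and sends numbers of precision $\varepsilon$ uses $\log^2(1/\varepsilon)$ bits. Over a channel of fixed rate, its convergence is no longer geometric.

This paper makes two contributions. The first is an algorithm that converges geometrically on every feasible instance of the relaxation, even with one-bit messages (Theorem 1). Its time constant is polynomial in the network size and independent of the normalized data. The second is the optimal order of communication at high accuracy when routing tables are public (Theorems 2 and 3). On average, each source or link then needs to send only a constant number of bits per binary digit of accuracy, however complicated the utilities are.

Like the theorem they improve, these results concern the relaxation and make no claim about its gap to the nonconcave problem. Unlike FDTAA, our algorithm needs bounds on the network size and on the scale of the data, stores $O(n)$ numbers per variable, and floods a few scale indicators.

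## 2. Related work

FDTAA is derived from the primal–dual methods of Chambolle and Pock (2016) and Aybat and Yazdandoost Hamedani (2016). Yu and Neely (2018) also obtain an $O(1/K)$ rate for joint rate control and routing with general concave utilities. For packing linear programs, Diakonikolas and Kornowski (2026) obtain a width-independent iteration count that is nearly linear in $1/\varepsilon$. Such bounds remain preferable for large networks at low accuracy.

A second line of work seeks high accuracy. Wang and Shroff (2017) prove geometric convergence for utilities with a positive modulus of concavity. Chakraborty et al. (2026) allow nonlinear constraints, assuming strong concavity and an error bound. The distributed Newton method of Wei, Ozdaglar, and Jadbabaie (2013) needs self-concordant utilities. For linear programs, Cole, Hertrich, Tao, and Végh (2023) bound the number of gradient steps by a cubed logarithm times a polynomial in the dimension and a condition measure of the matrix. General separable convex objectives can be treated centrally by scaling (Hochbaum & Shanthikumar, 1990), and locally for a single commodity (Bertsekas, Polymenakos, & Tseng, 1997).

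A third line counts bits. Tsitsiklis and Luo (1987) minimize a sum of two convex functions with communication linear in $\log(1/\varepsilon)$ in dimension one, or under smoothness and strong convexity. Their general bound is quadratic in $\log(1/\varepsilon)$. Magnússon, Shokri-Ghadikolaei, and Li (2020) use adaptive quantization to preserve the rate of algorithms that already contract. Closest to Theorem 2 is the work of Dong, Jiang, Lee, Padmanabhan, and Ye (2022), who minimize a sum of nonsmooth convex functions of $d_i$ variables with $\tilde O(\sum_i d_i\log(1/\varepsilon))$ subgradient calls. Ghadiri et al. (2024) derive communication bounds from that approach, with an additional factor for the word length. In our separable setting, every query after initialization is answered with $O(1)$ bits. We know of no earlier bit bound linear in $\log(1/\varepsilon)$ that is uniform over concave utilities on general networks.

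Several of our tools are borrowed. The smoothing is the Gibbs path of Kalai and Vempala (2006), which Abernethy and Hazan (2016) identified with the central path of the entropic barrier (Bubeck & Eldan, 2019). Updating a coordinate only after it has moved goes back to Karmarkar (1984). Grouping variables into layers is due to Vavasis and Ye (1996). Recovering an exact solution from a short linear recurrence follows Wiedemann (1986) and Sundaram and Hadjicostis (2007). Our contribution is to organize these tools so that the amortized communication per step does not grow with the accuracy.

## 3. Notation

Let $\mathcal S$ and $\mathcal L$ be the sets of sources and links, and let $\nu=|\mathcal S|+|\mathcal L|$. Source $s$ has rate $r_s\in[\xi_s,\zeta_s]$, with $\xi_s\ge0$. Link $l$ has load $q_l\in[0,c_l]$. There is a flow variable $x^d_{b,l}\ge0$ whenever the routing table of a source or router $b$ allows traffic for destination $d$ on link $l$. All rates, loads and flows are stacked in $z\in\mathbb R^n$.

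The equations $Az=0$ state three things:

- Each $r_s$ equals the flow leaving $s$.
- Each $q_l$ equals the total flow on $l$.
- Each router conserves the flow of each destination.

The entries of $A$ are $0$ or $\pm1$. Each column has at most three nonzero entries, so there are at most $3n$ rows.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $M^+$ for the pseudoinverse of $M$, and $A_J$ for the columns of $A$ indexed by $J$. Powers of two may have negative exponents. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 4. Problem statement

Wang et al. (2019) use utilities $U_s(r)=\sum_{j=0}^{\alpha}p_{s,j}r^{j/\ell}$ with $\alpha\le\ell$. Maximizing over the moment variables in their relaxation (their problem (4)) leaves the objective $\sum_sV_s(r_s)$, where

$$V_s(r)=\max\Big\{\sum_{j=0}^{\alpha}p_{s,j}\theta_j:\ \theta\in\Theta_s,\ \ \theta_j\le r^{j/\ell}\ \ (1\le j\le\alpha)\Big\}.\tag{1}$$

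Here $\Theta_s$ is the set of moment vectors of probability measures on $[-\zeta_s,\zeta_s]$, which they describe by Hankel matrix inequalities. It is compact and convex, and contains $(1,0,\dots,0)$. Thus $V_s$ is finite, concave and upper semicontinuous on $[0,\infty)$, hence continuous. We need no further structure.

**Assumption 1.** Each $V_s$ is continuous and concave on $[\xi_s,\zeta_s]$.

This also covers the concave envelope of a staircase utility, without polynomial approximation.

**Assumption 2.** The constraints are feasible. In units known to all nodes, $c_l\le1$, $\zeta_s\le1$, and each $V_s$ varies by at most $1$ on its interval.

Any common upper bounds provide such units. Overestimating them affects the running times only logarithmically.

**Assumption 3.** Every link has a flow variable, and the sources and routers form a connected graph. Each of these nodes knows the flow variables on its own links, the capacities of its outgoing links, and $n$. Each source knows its own utility and rate bounds. Rounds are synchronous, messages are reliable, and local computations are exact.

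Separate components can be treated independently, and a common upper bound can replace $n$ throughout. The local computations include one-dimensional integrals and minimizations.

Let $I_i\subseteq[0,1]$ be the interval of variable $i$, with $I_i=[0,1]$ for flows. Set $f_i=\max_{I_i}V_s-V_s$ for the rate of source $s$, and $f_i=0$ otherwise. The problem becomes

$$f^*=\min\Big\{f(z)=\sum_{i=1}^nf_i(z_i):\ Az=0,\ z\in I\Big\},\qquad I=\prod_iI_i.\tag{2}$$

An **$\varepsilon$-solution** is a point $w\in I$ with $f(w)\le f^*+\varepsilon$ and $\|Aw\|_\infty\le\varepsilon$.

Each variable and equation has an owner. A source owns its rate and rate equation, a router owns its conservation equations, and a flow belongs to its sender. The load and equation of a link belong to one of its sending endpoints. Every nonzero entry of $A$ therefore joins equal or adjacent owners.

We consider two message models. In the **real model**, as in FDTAA, a link carries $O(1)$ numbers per round for each of its flow variables. In the **one-bit model**, it carries one bit in each direction per round.

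## 5. Main results

### 5.1. Smoothing the relaxation

Fix an integer $N\ge1$ and put $\delta=2^{-N}$. Define

$$F_i(\omega)=\min\{f_i(w)+\delta w^2:\ w\in I_i,\ |w-\omega|\le\delta^2\}\tag{3}$$

on $J_i=I_i+[-\delta^2,\delta^2]$. This function is continuous and convex, with values in $[0,2]$. For a price $\lambda_i\in\mathbb R$ and a temperature $\mu>0$, let

$$g_i(\lambda_i,\mu)=\mu\ln\int_{J_i}e^{(\lambda_i\omega-F_i(\omega))/\mu}\,d\omega .$$

The normalized integrand is a log-concave density. Denote its mean by $m_i$ and its standard deviation by $\sigma_i$. Let $a_i$ be the power of two with $a_i\le\sigma_i<2a_i$.

The mean is the owner's response to the price. The standard deviation is the scale on which that response must be known. These scales can differ enormously between variables, but each changes slowly.

For a closed convex set $C$ meeting $I$, define

$$G_\mu(\lambda)=\sum_ig_i(\lambda_i,\mu)-\inf_{z\in C}\lambda^\top z .$$

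Call $(z,\lambda)$ **$\mu$-centered** if $z$ minimizes $\lambda^\top z$ over $C$ and $|z_i-m_i|\le\sigma_i/8$ for all $i$.

**Proposition 1.** *Let $z^*$ minimize $f$ over $C\cap I$.*

*(a) $G_1(0)-\inf G_1\le4nN$.*

*(b) If $(z,\lambda)$ is $\mu$-centered, then $G_{\mu/2}(\lambda)-\inf G_{\mu/2}\le7n\mu$.*

*(c) If $(z,\lambda)$ is $\delta^2$-centered and $w_i$ attains (3) at $\omega=z_i$, then $\|w-z\|_\infty\le\delta^2$ and*

$$f(w)+\delta\|w\|^2\le f(z^*)+\delta\|z^*\|^2+5n\delta^2\le f(z^*)+6n\delta.\tag{4}$$

**Proof.** See Appendix A.

Both algorithms below start at $\lambda=0$ and visit $\mu=1,\frac12,\dots,\delta^2$. At each temperature they decrease $G_\mu$ until they find a centered pair. By parts (a) and (b),

$$\sum_\mu\frac{\text{total decrease of }G_\mu}{\mu}\le4nN+2N\cdot14n=32nN.\tag{5}$$

Communication will be charged to this budget.

### 5.2. The distributed algorithm

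Take $C=\ker A$ and $\eta=1/(16n)$. The following subroutine splits a residual into a rate correction and a price correction.

**Proposition 2.** *Suppose the owner of each variable $i$ holds a power of two $a_i$ and a multiple $v_i\in[-1,1]$ of $\eta$. The owners can compute their coordinates of vectors $u\in\ker A$ and $t\in\operatorname{range}A^\top$ such that*

$$|v_i-u_i/a_i-a_it_i|\le\eta\qquad\text{for all }i.\tag{6}$$

*This takes $O(n)$ rounds in the real model. It takes $O(n^5)$ rounds in the one-bit model if every node knows the set of values $\{a_1,\dots,a_n\}$.*

**Proof.** See Appendix B.

Membership in the two subspaces is exact, and the cost does not depend on the ratios $a_i/a_j$.

**Algorithm 1.** Begin with any allocation in $I$. For $N=1,2,4,\dots$, run the following stage.

1. Set $\delta=2^{-N}$, $z=\lambda=0$, $\mu=1$ and $R=64/\delta^2$.
2. While $R>1/8$:
   - Each owner computes $m_i$ and $a_i$, and rounds $(m_i-z_i)/(Ra_i)$ to the nearest multiple $v_i$ of $\eta$.
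   - Compute $u$ and $t$ by Proposition 2.
   - By flooding, find the least power of two $Q\ge\max\{1/4,\max_i|a_it_i|\}$.
   - If $Q=1/4$, take a *rate step*: $z\leftarrow z+Ru$ and $R\leftarrow R/2$.
   - Otherwise take a *price step*: $\lambda\leftarrow\lambda-\mu t/(128Q)$ and $R\leftarrow4R$.
3. If $\mu>\delta^2$, halve $\mu$, set $R=512$, and return to step 2. Otherwise put in force the allocation $w$ of Proposition 1(c).

All nodes can track $R$, $\mu$ and $N$ from the values of $Q$. Only $Q$ and, in the one-bit model, the unlabelled set of scales are flooded. No node collects routing tables or utility functions.

### 5.3. Convergence of the allocation sequence

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, under Assumptions 1–3, the allocation of Algorithm 1 after $K$ rounds is an $\varepsilon_K$-solution of (2), where*

$$\varepsilon_K=\begin{cases}6n\,2^{-c_0K/n^2}&\text{in the real model},\\[2pt] 6n\,2^{-c_0K/n^6}&\text{in the one-bit model}.\end{cases}$$

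*If (2) has a Lagrange multiplier, the allocations also converge to its optimal solution of least norm. This holds in particular for the relaxation of Wang et al. (2019) whenever it has a primal–dual solution.*

**Proof.** See Appendix C.

Here $K$ counts all communication, including inner iterations and flooding. The bounds are independent of the parameters $\alpha$ and $\ell$ in (1).

### 5.4. Communication with public routing tables

In a link-state network, all nodes may already know $A$. The utilities, rate bounds and capacities can still be private.

**Theorem 2.** *Suppose Assumptions 1–3 hold, every node knows the topology and routing tables, and $0<\varepsilon<1$. A deterministic protocol finds an $\varepsilon$-solution by broadcasting $O(\nu\log(\nu/\varepsilon))$ bits in total. In the one-bit model it takes $O(\Delta\nu\log(\nu/\varepsilon))$ rounds, where $\Delta\ge1$ is a known bound on the diameter of the graph of sources and routers.*

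**Proof.** See Appendix D.

The protocol applies Section 5.1 to the $\nu$ rates and loads only. The set $C\subset\mathbb R^\nu$ is the public polytope of rates and loads that extend to a solution of $Az=0$ with flows in $[0,1]$. All nodes keep the same price vector $\lambda$.

A *report* by variable $i$, made at price $\tilde\lambda_i$, consists of $\tilde a_i=a_i$ and the multiple $\tilde m_i$ of $\tilde a_i/32$ nearest to $m_i$. It is encoded relative to the previous report, and is used within the window

$$W_i=\{\lambda_i:\ |\lambda_i-\tilde\lambda_i|\le2^{-9}\mu/\tilde a_i\}.$$

At the start of each temperature, all variables report. Then, using a common tie-breaking rule, every node replaces $\lambda$ by a minimizer over $\prod_iW_i$ of

$$\Phi(\lambda')=\sum_i\Big(\tilde m_i(\lambda_i'-\lambda_i)+\frac{\tilde a_i}{16}|\lambda_i'-\lambda_i|\Big)-\min_{z\in C}\lambda'^\top z .\tag{7}$$

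Variables whose prices lie on the boundary of their windows report again, and the step is repeated. If there are none, the work at this temperature is finished.

Sending the coefficients of every $U_s$ would have a cost that grows with $\alpha$. The cost in Theorem 2 does not depend on how the utilities are described.

## 6. An example network and a lower bound

Connect sources $s_1,\dots,s_k$ to a router $b_1$. Connect $b_1$ to a router $b_2$, and $b_2$ to destinations $d_1,\dots,d_k$. Source $s_i$ sends to $d_i$, with rate interval $[0,1]$ and utility $U(r)=V(r)=r$. The link to $d_i$ has a capacity $c_i\in(0,1/k]$ that is private to $b_2$. All other capacities equal $1$. Here $\nu=3k+1$ and $\Delta=2$.

**Theorem 3.** *On this network, for $\varepsilon\le\nu^{-4}$, every deterministic protocol that always returns an $\varepsilon$-solution needs $\Omega(\nu\log(\nu/\varepsilon))$ broadcast bits in the worst case. In the one-bit model it needs that many rounds. Both bounds hold even with public routing tables.*

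**Proof.** See Appendix D.

Thus the bit bound of Theorem 2 is optimal at high accuracy, and so is its round bound for bounded diameter. No deterministic one-bit protocol can guarantee faster than geometric convergence.

## 7. Discussion

The relaxed traffic allocation problem can be solved at a geometric rate with neighbor-to-neighbor messages of one bit. The key is to describe each variable on the scale of its own Gibbs distribution, which changes by a bounded factor per step for every concave utility.

The constants are large, and no simulations were performed, so we make no claim of practical superiority over FDTAA. The exponents $2$ and $6$ in Theorem 1 are not claimed to be optimal. It remains open whether the bound of Theorem 2 can be approached without distributing the routing tables, and whether similar guarantees hold under delays and changing topology.

## Appendix A. Proof of Proposition 1

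We first recall three facts about log-concave densities.

**Lemma 1.** *Let $X$ have a log-concave density $\varphi$ on $\mathbb R$, with mean $0$ and variance $1$. Then $\varphi\le1$, each side of $0$ has probability at least $1/e$, and $|\mathbb EX^3|\le2$.*

The first two facts are in Lovász and Vempala (2007, Section 5). The third is due to Bubeck and Eldan (2019).

We now drop the index $i$ and write $h=\min_{\omega\in J}(F(\omega)-\lambda\omega)$.

**Lemma 2.** *Let $\pi$, $m$ and $\sigma$ be the density, mean and standard deviation at $(\lambda,\mu)$.*

*(a) We have $\sup\pi\ge1/(8\sigma)$. If $|\omega-m|\le\sigma/4$, then $\omega\in J$ and $F(\omega)-\lambda\omega\le h+5\mu$.*

*(b) If $\tau=\sigma|\lambda'-\lambda|/\mu\le1/2$, the quantities at $(\lambda',\mu)$ satisfy*

$$\frac{\sigma}{1+\tau}\le\sigma'\le\frac{\sigma}{1-\tau},\qquad|m'-m|\le2\tau\sigma,$$

$$g(\lambda',\mu)\le g(\lambda,\mu)+m(\lambda'-\lambda)+\mu\tau^2 .$$

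*(c) The quantities at $(\lambda,\mu/2)$ satisfy $\sigma/64\le\sigma'\le3\sigma$ and $|m'-m|\le3\sigma$.*

*(d) At $(\lambda,\mu)=(0,1)$, we have $\delta^2/32\le a\le1$ and $|m|\le2$.*

**Proof.** (a) Let $\varphi$ be the standardized density. By Chebyshev's inequality, $[-2,2]$ has mass at least $3/4$. The Cauchy–Schwarz inequality gives

$$\sup\varphi\ge\int\varphi^2\ge9/64\ge1/8 .$$

For $|x|\le1/4$, both $[-4,x]$ and $[x,4]$ have mass at least $1/e-1/4-1/16>0.055$ and length at most $4.25$. Each therefore contains a point where $\varphi\ge1/80$. Log-concavity gives $\varphi(x)\ge1/80\ge(\sup\varphi)/80$. The claim follows from $\ln80<5$.

(b) Differentiation under the integral gives $\partial_\lambda g=m$, $\partial_\lambda m=\sigma^2/\mu$ and $\partial_\lambda\sigma^2=\mathbb E(\omega-m)^3/\mu$. By Lemma 1, $|\partial_\lambda(1/\sigma)|\le1/\mu$, which yields the bounds on $\sigma'$. Hence

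$$|m'-m|\le\sigma\int_0^\tau(1-x)^{-2}\,dx\le2\tau\sigma .$$

One more integration bounds $g$.

(c) In the old standardized coordinate, the new density is $\varphi^2/\int\varphi^2\le8\varphi\le8$. Its second moment is at most $8$, which gives both upper bounds. Part (a) for the new density gives $1/(8\sigma')\le8/\sigma$.

(d) Since $0\le F\le2$ and $J$ has length at least $2\delta^2$, we have $\pi\le e^2/(2\delta^2)\le4/\delta^2$. By (a), $\sigma\ge\delta^2/32$, and this lower bound is a power of two. The other bounds follow from $J\subseteq[-1/4,5/4]$. ∎

We turn to the proposition.

(a) Restrict the integral to $|\omega-z_i^*|\le\delta^2$. Jensen's inequality gives

$$g_i(\lambda_i,1)\ge\lambda_iz_i^*-2+\ln(2\delta^2).$$

Since $z^*\in C$, we obtain $\inf G_1\ge n(\ln(2\delta^2)-2)$. Also $G_1(0)\le n\ln2$. The difference is at most $n(2+2N\ln2)\le4nN$.

(b) Take $h_i$ and $\sigma_i$ at $(\lambda_i,\mu)$. For any $\lambda'$, restrict the integral to $|\omega-z_i|\le\sigma_i/8$. Lemma 2(a) and Jensen's inequality give

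$$g_i(\lambda_i',\mu/2)\ge(\lambda_i'-\lambda_i)z_i-h_i-5\mu+\tfrac\mu2\ln(\sigma_i/4).$$

Next put $\gamma_i(\omega)=F_i(\omega)-\lambda_i\omega-h_i\ge0$. Then

$$\int e^{-2\gamma_i/\mu}\le\int e^{-\gamma_i/\mu}=1/\sup\pi_i\le8\sigma_i,$$

so $g_i(\lambda_i,\mu/2)\le-h_i+\frac\mu2\ln(8\sigma_i)$. The infimum over $C$ in $G_{\mu/2}$ equals $\lambda^\top z$ at $\lambda$, and is at most $\lambda'^\top z$ at $\lambda'$. Therefore

$$G_{\mu/2}(\lambda)-G_{\mu/2}(\lambda')\le n\mu\big(5+\tfrac12\ln32\big)\le7n\mu .$$

(c) Lemma 2(a) gives $F_i(z_i)-\lambda_iz_i\le F_i(z_i^*)-\lambda_iz_i^*+5\delta^2$. Sum over $i$, and use $\lambda^\top z\le\lambda^\top z^*$ and $F_i(z_i^*)\le f_i(z_i^*)+\delta(z_i^*)^2$. This proves (4). The distance bound is part of (3). ∎

## Appendix B. Proof of Proposition 2

**An exact local solver.** Consider a consistent system $M\chi=b$ with at most $4n$ unknowns, whose nonzero coefficients join equal or adjacent owners. The vectors

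$$\chi^k=(M^\top M)^kM^\top b,\qquad0\le k<8n,$$

can be computed with $O(n)$ exchanges between neighbors.

By the spectral theorem, coordinate $j$ has the form $\chi_j^k=\sum_\rho\gamma_\rho\rho^k$. The sum is over at most $4n$ distinct positive eigenvalues of $M^\top M$, with $\gamma_\rho\ne0$. The minimal polynomial of this scalar sequence is $\psi(X)=\prod_\rho(X-\rho)=\sum_k\psi_kX^k$, and $\psi_0\ne0$.

A sequence satisfying a linear recurrence of order at most $4n$ has its minimal polynomial determined by its first $8n$ terms (Massey, 1969). Thus any node that sees those terms can compute

$$(M^+b)_j=\sum_\rho\frac{\gamma_\rho}{\rho}=-\frac1{\psi_0}\sum_{k\ge1}\psi_k\chi_j^{k-1}.\tag{B.1}$$

This is coordinate $j$ of the solution of least norm.

**The system for one layer.** Partition the variables into sets $B$ (below), $Y$ (the layer) and $H$ (higher). Fix $\beta>0$ and write $\hat a_i=a_i/\beta$. Consider the following system in $(p,y)$:

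$$\begin{aligned}&Ap=0,\qquad p_B=0,\qquad A_H^\top y=0,\\&p_i+\hat a_i^2(A^\top y)_i=\hat a_iv_i\qquad(i\in Y).\end{aligned}\tag{B.2}$$

The subspaces $\{p_Y:Ap=0,\ p_B=0\}$ and $\{A_Y^\top y:A_H^\top y=0\}$ are orthogonal complements in $\mathbb R^Y$. Indeed, a vector is orthogonal to the first exactly when its extension by zero on $H$ lies in $(\ker A_{Y\cup H})^\perp=\operatorname{range}A_{Y\cup H}^\top$.

They remain orthogonal complements after their coordinates are divided and multiplied by $\hat a_i$, respectively. Hence (B.2) is consistent and determines $p_Y$ and $A_Y^\top y$ uniquely.

Compute its solution of least norm by (B.1), and set $u^Y=\beta p$ and $t^Y=A^\top y/\beta$. The owner of $i$ receives the sequences of the adjacent coordinates of $y$ and applies (B.1) to them itself. We have $u^Y\in\ker A$, $t^Y\in\operatorname{range}A^\top$, and

$$u_i^Y/a_i+a_it_i^Y=v_i\qquad(i\in Y).\tag{B.3}$$

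The two summands form orthogonal vectors in $\mathbb R^Y$, so each has norm at most $\sqrt n$.

In the real model, let $Y$ contain all variables and take $\beta=1$. Then (B.3) proves the claim.

**Layering in the one-bit model.** Sort the distinct values of $a_i$, and cut the list wherever consecutive values have ratio greater than $2^{11n}$. Each resulting group defines a layer $Y$. Let $B$ and $H$ contain the variables with smaller and larger scales. Let $\beta$ and $\beta'$ be the smallest and largest scales in $Y$. Solve (B.2) for the layers in turn, and put $u=\sum_Yu^Y$ and $t=\sum_Yt^Y$.

For any $J$, the positive eigenvalues of the integer matrix $A_J^\top A_J$ have product at least $1$ and sum at most $3n$. Since $\rho\le e^\rho$, each is at least $e^{-3n}$. Consequently,

$$\|A\|\,\|A_J^+\|\le\sqrt{3n}\,e^{3n/2}\le2^{4n}.$$

Once $p_Y$ and $A_Y^\top y$ are fixed, the constraints on $p$ and $y$ are separate. The solution of least norm therefore has

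$$p_H=-A_H^+A_Yp_Y,\qquad y=(A_{Y\cup H}^\top)^+(A_Y^\top y,0).$$

With the norm bounds following (B.3), this gives

$$\|u_H^Y\|\le2^{4n}\sqrt n\,\beta',\qquad\|t^Y\|\le2^{4n}\sqrt n/\beta .$$

For $i\in H$ we have $t_i^Y=0$ and $a_i>2^{11n}\beta'$. For $i\in B$ we have $u_i^Y=0$ and $a_i<2^{-11n}\beta$. In either case,

$$|u_i^Y/a_i+a_it_i^Y|\le\sqrt n\,2^{-7n}.$$

There are at most $n$ layers, and $n^{3/2}2^{-7n}\le\eta$. Together with (B.3), this proves (6).

**Bit count.** If a layer has $k$ distinct scales, its $\hat a_i$ are integers at most $2^{11nk}$. Multiply the right-hand side of (B.2) by $16n$, and undo this factor at the end. Every number exchanged is then an integer of $O(n^2k)$ bits, and all nodes know this length bound.

There are $O(n)$ exchanges, each with $O(n)$ numbers per link. The layer thus takes $O(n^4k)$ rounds. The values of $k$ sum to at most $n$, giving $O(n^5)$ rounds. ∎

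## Appendix C. Proof of Theorem 1

Fix a stage. Throughout it, $z\in\ker A$ and $\lambda\in\operatorname{range}A^\top$. Hence $z$ minimizes $\lambda^\top z$ over $C$, and $G_\mu(\lambda)=\sum_ig_i(\lambda_i,\mu)$.

Put $e_i=(m_i-z_i)/a_i$. We show inductively that

$$\|e\|_\infty\le R.\tag{C.1}$$

Lemma 2(d) gives this initially. In a pass through step 2, write $\hat u_i=u_i/a_i$ and $\hat t_i=a_it_i$. Then $\hat u^\top\hat t=u^\top t=0$. Rounding and (6) give

$$e/R=\hat u+\hat t+e',\qquad\|e'\|\le2\eta\sqrt n\le1/8.\tag{C.2}$$

**Rate steps.** The new residual is $e-R\hat u=R(\hat t+e')$. Its maximum norm is at most $3R/8$, so (C.1) survives the halving of $R$.

**Price steps.** Here $Q\ge1/2$ and $\|\hat t\|>Q/2\ge1/4$. Also $R\ge1/4$, because $R$ is a power of two. Since $z^\top t=0$, (C.2) yields

$$m^\top t=e^\top\hat t\ge R\big(\|\hat t\|^2-\|\hat t\|/8\big)\ge\|\hat t\|^2/8 .$$

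Let $\kappa=1/(128Q)\le1/64$. Lemma 2(b) applies with $\tau_i\le2\kappa|\hat t_i|\le1/64$. Thus $G_\mu$ decreases by at least

$$\mu\kappa\|\hat t\|^2\big(\tfrac18-4\kappa\big)\ge\frac{\mu\kappa Q^2}{64}\ge2^{-14}\mu .\tag{C.3}$$

Each mean moves by at most $a_i/16$, and each $a_i$ changes by at most a factor of two. The new residual has maximum norm at most $2(R+1/16)\le4R$, which preserves (C.1).

**Temperature changes.** When $R=1/8$, (C.1) shows that $(z,\lambda)$ is $\mu$-centered. After $\mu$ is halved, Lemma 2(c) gives

$$|m_i'-z_i|\le\tfrac{25}{8}\sigma_i\le200\sigma_i'\le400a_i'.$$

So (C.1) holds with $R=512$.

**Number of steps.** By (5) and (C.3), a stage has $O(nN)$ price steps. The quantity $\log_2(8R)$ is nonnegative and starts at $2N+9$. It rises by $2$ at a price step and by $12$ at each of the $2N$ temperature changes. It falls by $1$ at a rate step. Hence there are also $O(nN)$ rate steps, and the stage terminates.

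**Number of rounds.** The OR of one bit per node reaches all nodes in $n$ rounds if each node repeatedly sends the OR of everything it has seen. Orthogonality and (6) give $\|\hat t\|\le2\sqrt n$. Thus $Q$ has $O(\log n)$ possible values and can be found with that many ORs. In the real model, forwarding the running maximum finds $Q$ in $n$ rounds. A stage in that model therefore takes $O(n^2N)$ rounds.

In the one-bit model, the nodes must also maintain the set of exponents $\log_2a_i$. By Lemma 2(d), there are initially $O(N)$ candidates, and one OR tests each candidate. Between consecutive uses of Proposition 2, each exponent changes by at most $6$, by Lemma 2(b,c). The old set therefore leaves at most $13n$ candidates for the new one, and an update takes $O(n^2)$ rounds. A stage takes $O(n^6N)$ rounds.

**Accuracy.** By Proposition 1(c), the output of stage $N$ satisfies $f(w)\le f^*+6n\delta$ and $\|Aw\|_\infty\le n\delta^2$. It is thus a $6n2^{-N}$-solution.

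Let stage $N$ take at most $C_1TN$ rounds, where $T=n^2$ or $n^6$ and $C_1$ is absolute. If $N$ is the last stage completed by round $K$, then

$$K<C_1T(1+2+4+\dots+2N)<4C_1TN .$$

This gives the stated bound with $c_0=1/(4C_1)$. If no stage is complete, then $K<C_1T$. The bound still holds, because every point of $I$ is an $n$-solution.

**Convergence.** Let $z^*$ be the optimal solution of least norm. Let $y^*$ be a multiplier, so that $f(w)+y^{*\top}Aw\ge f^*$ on $I$. Then (4) implies

$$\|w\|^2\le\|z^*\|^2+n\delta\,(5+\|y^*\|_1).$$

Every cluster point of the outputs is optimal and has norm at most $\|z^*\|$, so it equals $z^*$. Since $I$ is compact, the outputs converge.

Finally, a primal–dual solution in the sense of Wang et al. (2019) supplies multipliers for the constraints at the routers. With these fixed, the Lagrangian leaves one problem per source, with affine constraints and an objective that is finite for $r_s\ge0$. That problem has a feasible point with $r_s>0$ unless $\zeta_s=0$, in which case $V_s$ may be taken constant on $\mathbb R$.

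A convex problem with finite value, affine constraints and a feasible point in the relative interior of its objective's domain has multipliers (Rockafellar, 1970, Theorem 28.2). Together with the router multipliers, these give $y^*$. ∎

## Appendix D. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Use one stage with $N=\lceil\log_2(6\nu/\varepsilon)\rceil$. Proposition 1 and (5) apply with $\nu$ in place of $n$. Lemma 2(b), with $\tau\le2^{-8}$, shows that throughout $W_i$,

$$|m_i-\tilde m_i|\le\tilde a_i/32,\qquad\tfrac34\tilde a_i\le\sigma_i\le3\tilde a_i.\tag{D.1}$$

Suppose the minimizer $\lambda'$ of (7) is interior to every window. Then $0\in\partial\Phi(\lambda')$. Hence some minimizer $z$ of $\lambda'^\top z$ over $C$ satisfies $|z_i-\tilde m_i|\le\tilde a_i/16$ for all $i$. By (D.1),

$$|z_i-m_i|\le3\tilde a_i/32\le\sigma_i/8 .$$

So a temperature ends only at a centered pair. All nodes can compute the same $z$ from public data.

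For any step, integrating $\partial_\lambda g_i=m_i$ and using (D.1) gives

$$\begin{aligned}G_\mu(\lambda')-G_\mu(\lambda)&\le\Phi(\lambda')-\Phi(\lambda)-\frac1{32}\sum_i\tilde a_i|\lambda_i'-\lambda_i|\\&\le-\frac1{32}\sum_i\tilde a_i|\lambda_i'-\lambda_i|.\end{aligned}$$

Between two reports at the same temperature, price $i$ travels at least $2^{-9}\mu/\tilde a_i$. Its own terms in these sums therefore account for a decrease of at least $2^{-14}\mu$. By (5), there are $O(\nu N)$ such reports. Another $\nu(2N+1)$ reports are made at the starts of temperatures. Every step that does not end a temperature causes a report, so the protocol terminates.

By Lemma 2(d), the first report of each variable needs $O(N)$ bits. At any later report, (D.1) and Lemma 2(c) give

$$\tilde a_i/128\le\sigma_i\le9\tilde a_i,\qquad|m_i-\tilde m_i|\le10\tilde a_i,$$

where tildes refer to the previous report. The new report has a bounded number of possible values, so a code of fixed length $O(1)$ suffices. The order of speakers follows from public data, and no identifiers are sent. The total is $O(\nu N)$ bits, each of which can be flooded in $\Delta$ rounds.

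At the end, all nodes choose the same flows extending $z$. Each owner replaces its rate or load $z_i$ by $w_i$. A row of $A$ contains at most one such variable, so its residual is at most $\delta^2$. By (4), the objective error is at most $6\nu\delta\le\varepsilon$. ∎

**Proof of Theorem 3.** In an $\varepsilon$-solution, the source equation, two conservation equations and the last link equation give $r_{s_i}\le c_i+4\varepsilon$. The objective bound gives $\sum_ir_{s_i}\ge\sum_ic_i-\varepsilon$. Hence $|r_{s_i}-c_i|\le4k\varepsilon$ for every $i$.

Let each $c_i$ range over the positive multiples of $9k\varepsilon$ that are at most $1/k$. Distinct capacity vectors then require distinct source outputs. Since $9k^2\le\nu^2\le\varepsilon^{-1/2}$, the number of these vectors is

$$\big\lfloor1/(9k^2\varepsilon)\big\rfloor^k\ge\varepsilon^{-k/4}.$$

The sources and $b_1$ have the same inputs in all these instances. Their outputs are determined by the broadcast string or, in the one-bit model, by the string sent from $b_2$ to $b_1$. Some such string must have length at least

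$$\tfrac k4\log_2(1/\varepsilon)-1=\Omega(\nu\log(\nu/\varepsilon)).\qquad∎$$
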